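# Dimension-Free Thresholds for the Equivalence of Minimal ℓ₀ and ℓₚ Norm Solutions of Bounded Linear and Polynomial Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $k\ge1$ be the least number of nonzero components of a solution of a system of constraints on the cube $\|x\|_\infty\le1$. We ask how small $p$ must be for every global minimizer of $\|x\|_p$ to have exactly $k$ nonzero components. For integer linear equalities and inequalities whose coefficient rows have 1-norm at most $H\ge2$, it suffices that $p<\theta_k/\ln H$, where $\theta_k\sim2/k^2$ is explicit. This threshold does not depend on the number of variables or constraints, and for $H\ge3$ it cannot be raised above $\theta_k/\ln(H-1)$. For polynomial constraints with real coefficients we prove the equivalence for all small $p$, without convexity or a constraint qualification. For $m$ integer polynomial inequalities of degree at most $d\ge2$ and coefficient 1-norm at most $H$, it suffices that $p\le\ln(11d)/\big(6(11d)^k\ln(10kd^2mH^2)\big)$. This is optimal within a factor depending only on $k$ when $m\ge3k-1$ and $H^2\ge10kd^2m$.

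**Keywords:** ℓ₀ minimization, ℓₚ minimization, linear inequalities, polynomial inequalities, exact penalty

## 1. Introduction

Let $S\subset R^n$ be the nonempty solution set of either the linear system

$$Ax=a,\quad Bx\ge b,\quad \|x\|_\infty\le1, \tag{1}$$

or the polynomial system

$$g_l(x)\ge0,\ \ l=1,\dots,m,\quad \|x\|_\infty\le1, \tag{2}$$

in which an equality counts as two inequalities. We compare the problem

$$k=\min_{x\in S}\|x\|_0 \tag{3}$$

with its continuous substitute

$$\min_{x\in S}F(x),\qquad F(x)=\|x\|_p^p=\sum_{i=1}^n|x_i|^p. \tag{4}$$

Call $p$ *exact* if every global solution of (4) solves (3). If $k=0$ then every $p$ is exact, so we assume $k\ge1$. Since $F(x)\le\|x\|_0$ on the cube, the minimum in (4) is at most $k$.

Fung and Mangasarian [5] proved that for the linear system (1), problems (3) and (4) have a common vertex solution for some $p=1/q$ with $q$ a positive integer. Their argument gives no estimate of $p$. Peng, Yue and Li [9] showed for linear equations that every $p$ below

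$$\frac{\ln(1+1/k)}{\ln(r_{\max}/r_{\min})} \tag{5}$$

is exact. Here $r_{\max}$ bounds the relevant solutions, and $r_{\min}$ is the least nonzero component of a vertex of an auxiliary polytope. They also raised the problem of evaluating the true threshold. Yang, Chen and Xiang [13] obtained a bound of the same form for the polyhedral constraints $\|Ax-b\|_q\le\sigma$, $q\in\{1,\infty\}$. These are the closest results known to us. Other estimates for linear equations appear in [11, 12], and an analogous equivalence for interpolating ReLU networks appears in [8].

The vertex arguments behind [5, 9, 13] have two limitations. The bound (5) can decay like $1/n$ while $k$ and the size of the coefficients stay fixed (Example 3), and the arguments need a polyhedron. We remove both limitations by working only with the $k$ largest components of a minimizer and treating the rest as a perturbation of the constraints. The resulting thresholds involve $k$ instead of $n$, and examples show that their dependence on the data is essentially the right one.

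Section 2 determines the worst-case threshold for integer linear systems and linear programs within the factor $\ln H/\ln(H-1)$, for $H\ge3$. Section 3 proves the equivalence for the polynomial system (2), with an explicit threshold for integer data. Section 4 shows how close that threshold is to the best possible, and that neither the bound on $x$ nor the polynomial form of the constraints can be dropped. Section 5 lists what remains open.

Our notation is as follows. For index sets $R$ and $I$, $C_{RI}$ is the corresponding submatrix of $C$, a dot in place of $R$ selects all rows, and $x_I$ is a subvector of $x$. The $j$-th largest of $|x_1|,\dots,|x_n|$ is $|x|_{(j)}$. The vector of ones is $e$, and "the cube" is $[-1,1]^n$. For a polynomial $g$, $\partial_ig$ is the $i$-th partial derivative and $\|g\|_1$ is the sum of the absolute values of the coefficients, so that $\|g\tilde g\|_1\le\|g\|_1\|\tilde g\|_1$.

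## 2. The Equivalence Threshold for Integer Linear Systems

In this section $A,B,a,b$ have integer entries, and each row of $A$ and $B$ has 1-norm at most an integer $H\ge2$. No bound is placed on $a$ or $b$. We write (1), including its bounds, as $Cx\ge c$. Then $C$ and $c$ are integral and the rows of $C$ have 1-norm at most $H$.

Define $\theta_k>0$ by

$$\sum_{j=1}^{k+1}\exp(-j\theta_k)=k. \tag{6}$$

Thus $\theta_1=\ln\frac{1+\sqrt5}{2}$. Writing (6) as $\sum_j(1-\exp(-j\theta_k))=1$ and using $s/(1+s)\le1-\exp(-s)<s$ for $s>0$, we obtain

$$\frac{2}{(k+1)(k+2)}<\theta_k\le\frac{2}{k(k+1)}.$$

In particular $\theta_k$ decreases with $k$, and $\theta_k/\ln H<1$.

The following lemma is a form of the classical rounding argument based on Cramer's rule (see [10]). Its point is that the small components, however many there are, contribute just one column to each determinant.

**Lemma 1 (Removal of Small Components).** *Let $x\in S$, let $I$ be a set of $r<n$ indices with complement $J$, and suppose that $\varepsilon=\|x_J\|_\infty<H^{-(r+1)}$. Let $u$ be a vertex of the nonempty polytope*

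$$P=\{u\mid C_{\cdot I}u\ge c-C_{\cdot J}x_J\}.$$

*Then there is $y\in S$ with $y_J=0$ such that $|u_i-y_i|\le H^r\varepsilon|y_i|$ for each $i\in I$ with $y_i\ne0$.*

**Proof:** If $\varepsilon=0$, take $y_I=u$. Otherwise put $\xi=C_{\cdot J}x_J$. The rows of $[\,C_{\cdot I}\ \ \xi/\varepsilon\,]$ have 1-norm at most $H$. Hence a determinant formed from $j$ of its rows and $j$ of its columns has modulus at most $H^j$.

Choose a set $R$ of $r$ rows such that $D=C_{RI}$ is nonsingular and $Du=c_R-\xi_R$. Put $\delta=|\det D|$, with $\delta=1$ if $r=0$. Define $y_I=D^{-1}c_R$ and $y_J=0$. Then $\delta y$ is integral and $u-y_I=-D^{-1}\xi_R$. For each row $l$,

$$(C_{lI}u+\xi_l-c_l)-(C_{lI}y_I-c_l)=\xi_l-C_{lI}D^{-1}\xi_R=\frac1{\det D}\det\begin{pmatrix}D&\xi_R\\ C_{lI}&\xi_l\end{pmatrix}.$$

The first bracket is nonnegative. Therefore the integer $\delta(C_{lI}y_I-c_l)$ is at least $-H^{r+1}\varepsilon>-1$, and so is nonnegative. Thus $y\in S$.

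Finally, Cramer's rule gives $\delta|u_i-y_i|\le H^r\varepsilon$, and $\delta|y_i|\ge1$ whenever $y_i\ne0$. ■

**Proposition 2 (Threshold for Linear Systems).** *Suppose that (1) has integer data and that the rows of $A$ and $B$ have 1-norm at most $H\ge2$. Then every $p$ with*

$$0<p<\frac{\theta_k}{\ln H} \tag{7}$$

*is exact.*

**Proof:** By (6) and (7),

$$\sum_{j=1}^{k+1}H^{-jp}>k. \tag{8}$$

Suppose that $x$ solves (4) and $\|x\|_0>k$. We have

$$|x|_{(j)}\ge H^{-j},\qquad j=1,\dots,k.$$

Otherwise Lemma 1, with $I$ indexing the $j-1$ largest components, would give a point of $S$ with fewer than $k$ nonzero components. Since $F(x)\le k$, it follows from (8) that

$$\varepsilon:=|x|_{(k+1)}=sH^{-(k+1)}\quad\text{for some }0<s<1.$$

Now let $I$ index the $k$ largest components. All components of $x_I$ are nonzero, and $p<1$, so $F$ is strictly concave in these variables near $x_I$. As $x_I$ minimizes $F$ over $P$, it is a vertex of $P$.

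Lemma 1 gives $y\in S$ supported in $I$. By the definition of $k$, all components of $y_I$ are nonzero. Hence $|x_i|\ge(1-s/H)|y_i|$ for $i\in I$. Using $F(y)\le k$, we get

$$F(x)\ge(1-s/H)^pF(y)+\varepsilon^p\ge F(y)+\psi(s),$$

where

$$\psi(s)=s^pH^{-(k+1)p}+k(1-s/H)^p-k.$$

The function $\psi$ is concave on $[0,1]$ and $\psi(0)=0$. Since $1-1/H\ge H^{-j}$ for all $j\ge1$, (8) gives $\psi(1)>0$. Therefore $\psi(s)\ge s\psi(1)>0$, and $F(x)>F(y)$. This contradicts the optimality of $x$. ■

The next example shows that $\theta_k$ is the correct constant for every $k$, even when there are no inequalities other than the bounds.

**Example 3 (Sharpness of Proposition 2).** Let $H\ge3$ and $N\ge k+1$. For $x=(z,w)\in R^k\times R^N$ with $\|x\|_\infty\le1$, consider

$$z_1=\dots=z_k,\qquad z_1+(H-1)w_1=1,\qquad w_j=(H-1)w_{j+1}\quad(1\le j<N).$$

The rows have 1-norm at most $H$. The solutions are $z=\lambda e$, $w_j=(1-\lambda)(H-1)^{-j}$, with $|\lambda|\le1$. The only sparsest solution is at $\lambda=1$, where $F=k$.

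If $N=k+1$, the point $\lambda=0$ has $F=\sum_{j=1}^{k+1}(H-1)^{-jp}$. This is less than $k$ whenever

$$p>\frac{\theta_k}{\ln(H-1)},$$

and then no solution of (4) solves (3).

For general $N$, the vertex $\lambda=0$ has a component $(H-1)^{-N}$. The bound (5) is therefore at most $1/(kN\ln(H-1))$, whereas (7) does not depend on $N$.

**Remark 4 (Linear Programs).** The solution set of a linear program over (1) is a face of $S$. It is obtained by turning some inequalities into equalities, which preserves integrality and the bound $H$. Hence (7) also applies to the search for a sparsest optimal solution, for every real cost vector. In that case $k$ is the least cardinality of an optimal solution.

## 3. Equivalence for Polynomial Systems

Now let $S$ be given by (2), where the $g_l$ are real polynomials of degree at most $d$ with $\|g_l\|_1\le H$. We take $d\ge2$ and $H\ge1$. Put

$$f(x)=\sum_{l=1}^m\min\{g_l(x),0\}^2,\qquad \rho(x)=\sqrt{f(x)},\qquad h=\sqrt m\,H.$$

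The function $f$ is continuously differentiable, and $S$ is its zero set in the cube.

Suppose that $x$ is in the cube and that $\tilde x$ is obtained by setting to zero some components of modulus at most $\varepsilon$. Each monomial then changes by at most $\varepsilon$, so

$$\rho(\tilde x)\le\rho(x)+h\varepsilon. \tag{9}$$

In place of vertices we shall use a penalty with a fractional power of $\rho$, an idea familiar from the theory of exact penalization [7]. The estimate we need is of Łojasiewicz type; see [1] for effective inequalities of this kind. The version below uses the scaled derivatives $v_i\partial_i$ together with a sign condition, and this is what allows components close to zero.

In part (b), the method of deforming and passing to the limit is standard, and is used for instance by Jeronimo, Perrucci and Tsigaridas [6]. The determinant is a form of Canny's generalized characteristic polynomial [3].

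**Lemma 5 (A Gap Estimate).** *For a real polynomial $\varphi$ in $r\ge1$ variables and $M\ge1$, let*

$$K_M=\{v\in[-1,1]^r\mid\varphi(v)>0,\ \ 0\le-v_i\partial_i\varphi(v)\le M\varphi(v),\ i=1,\dots,r\}.$$

*(a) There are $\kappa>0$ and $N\ge0$, depending only on $\varphi$, such that $\varphi\ge\kappa M^{-N}$ on $K_M$ for all $M\ge1$.*

*(b) If $\varphi$ has integer coefficients, degree at most $2d$ and $\|\varphi\|_1\le W$ with $W\ge1$, and if $M$ is an integer, then*

$$\varphi\ge(92\,rd^3W^2M^2)^{-(11d)^r}\quad\text{on }K_M.$$

**Proof:** (a) Suppose first that $\inf_{K_M}\varphi=0$ for some $M$. Then $\varphi$ vanishes at some point $\bar v$ of the closure of $K_M$. The curve selection lemma [2, Proposition 8.1.13] states that a point in the closure of a semialgebraic set is the endpoint of an analytic arc in that set. So there is a curve $v(t)$, analytic at $0$, with $v(0)=\bar v$ and $v(t)\in K_M$ for small $t>0$. Summing over those $i$ for which $v_i\not\equiv0$, we have

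$$\frac{t}{\varphi(v(t))}\,\frac{d}{dt}\varphi(v(t))=\sum_i\frac{v_i\,\partial_i\varphi(v)}{\varphi(v)}\cdot\frac{t}{v_i}\frac{dv_i}{dt}.$$

As $t\downarrow0$, the left side tends to the order of vanishing of $\varphi(v(t))$, which is at least 1. In each term on the right, the first factor lies in $[-M,0]$, and the second tends to the order of vanishing of $v_i$, which is nonnegative. The upper limit of the right side is thus at most 0, a contradiction.

It follows that $\mu(M)=\inf(\{1\}\cup\varphi(K_M))$ is positive. It is also nonincreasing and semialgebraic in $M$. A semialgebraic function of one variable is bounded by a power of that variable near infinity [2, Proposition 2.6.1]. Applying this to $1/\mu$ proves (a).

(b) Let $G_1,\dots,G_{3r}$ be the polynomials

$$1-v_i^2,\qquad -v_i\partial_i\varphi,\qquad M\varphi+v_i\partial_i\varphi\qquad(i=1,\dots,r),$$

and let $T$ be the compact set on which all of them are nonnegative. Then $K_M=T\cap\{\varphi>0\}$, and by (a) this set is compact. We may assume that it is nonempty and that $t_0=\min_{K_M}\varphi<1$. On $T$, the polynomial $\varphi$ takes no value in $(0,t_0)$.

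For $\eta>0$ define

$$Q_\eta(v,t)=(\varphi(v)-t)^2+\sum_j\min\{G_j(v),0\}^2+\eta\Big(\sum_{i=1}^rv_i^{4d}-r\Big).$$

On the set $\{Q_\eta\le0,\ t\ge t_0/2\}$ we have $\sum_iv_i^{4d}\le r$, and the first two terms of $Q_\eta$ add up to at most $\eta r$. So this set is compact. It contains $(v,t_0)$ for each minimizer $v$ of $\varphi$ on $K_M$. Let $(v^\eta,t^\eta)$ be a point of it with least $t$, so that $t^\eta\le t_0$.

Any accumulation point $(v,t)$ as $\eta\downarrow0$ has $v\in T$ and $t=\varphi(v)\ge t_0/2$, whence $t\ge t_0$. Thus $t^\eta\to t_0$, and $t^\eta>t_0/2$ for small $\eta$. For such $\eta$ we have $Q_\eta(v,t^\eta)\ge0$ for all $v$, since otherwise $t$ could be decreased. Consequently $Q_\eta$ and its gradient in $v$ both vanish at $(v^\eta,t^\eta)$.

Pass to a sequence $\eta\downarrow0$ along which $V=\{j\mid G_j(v^\eta)<0\}$ is constant. The integer polynomial

$$P(v,t,\eta)=(\varphi(v)-t)^2+\sum_{j\in V}G_j(v)^2+\eta\Big(\sum_{i=1}^rv_i^{4d}-r\Big)$$

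and its gradient in $v$ vanish at $(v^\eta,t^\eta,\eta)$. Since $\|v_i\partial_i\varphi\|_1\le2dW$,

$$\|P\|_1\le(W+1)^2+4r+4rd^2W^2+r(M+2d)^2W^2+2r\le23\,rd^2W^2M^2.$$

Homogenize $P$ in $v$ to degree $4d$ with a new variable $v_0$. Let $q_0,\dots,q_r$ be the partial derivatives of the result with respect to $v_0,\dots,v_r$. They are forms of degree $\nu=4d-1$ with coefficients in $\mathbb Z[t,\eta]$, and they have three properties:

- They all vanish at $(1,v^\eta)$ when $t=t^\eta$. For $q_0$ this follows from Euler's identity.
- The only term of $q_i$ that involves $\eta$ is a nonzero integer multiple of $\eta v_i^\nu$.
- $\|q_i\|_1\le L:=92\,rd^3W^2M^2$.

Consider the monomials of degree $(r+1)(\nu-1)+1$ in $v_0,\dots,v_r$. Their number is

$$N_0=\binom{(r+1)\nu}{r}\le\nu^r\frac{(r+1)^r}{r!}=\nu^r\prod_{j=1}^r(1+1/j)^j\le(11d)^r.$$

Each such monomial $\omega$ is divisible by some $v_i^\nu$; fix one such $i$ for each $\omega$. Form the $N_0\times N_0$ matrix whose row $\omega$ lists the coefficients of $(\omega/v_i^\nu)q_i$. Let $\Delta(t,\eta)\in\mathbb Z[t,\eta]$ be its determinant.

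The variable $\eta$ occurs in every diagonal entry and nowhere else, so the coefficient of $\eta^{N_0}$ in $\Delta$ is a nonzero integer. Expanding the determinant gives $\|\Delta\|_1\le L^{N_0}$. At $(t^\eta,\eta)$, the vector of the monomials evaluated at $(1,v^\eta)$ is a nonzero null vector of the matrix. Hence $\Delta(t^\eta,\eta)=0$.

Divide $\Delta$ by the highest power of $\eta$ that divides it, and let $\eta\downarrow0$. We obtain a nonzero $\Delta_0\in\mathbb Z[t]$ with $\Delta_0(t_0)=0$ and $\|\Delta_0\|_1\le L^{N_0}$. Its lowest nonzero coefficient has modulus at least 1, and $0<t_0<1$. Therefore $1\le t_0\|\Delta_0\|_1$, which proves (b). ■

We transfer this estimate to the residual $\rho$ at sparse points.

**Lemma 6 (Residuals at Sparse Points).** *There are constants $\beta\ge22$ and $\Lambda\ge\max\{\beta,2h\}$ with the following property. Let $v$ be a point of the cube with $\|v\|_0\le r\le k$ and $\rho(v)>0$. Let $M$ be a positive integer such that*

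$$0\le-v_i\partial_if(v)\le Mf(v)\quad\text{whenever }0<|v_i|<1.$$

*Then $\rho(v)\ge(\Lambda M)^{-\beta^r}$. If the $g_l$ have integer coefficients, we may take*

$$\beta=11d,\qquad\Lambda=10kd^2mH^2. \tag{10}$$

**Proof:** Add up $g_l^2$ over the constraints violated at $v$, and substitute their values for those components of $v$ that equal $0$ or $\pm1$. The result is a polynomial $\varphi$ in the remaining $r'\le r$ variables, of degree at most $2d$, with $\|\varphi\|_1\le mH^2$. At $v$, its value and its partial derivatives agree with those of $f$. So if $r'\ge1$, the remaining components of $v$ form a point of $K_M$.

Suppose that the coefficients are integers. If $r'=0$, then $f(v)$ is a positive integer. If $r'\ge1$, Lemma 5(b) with $W=mH^2$ gives

$$\rho(v)\ge\big(\sqrt{92r'}\,d^{3/2}mH^2M\big)^{-(11d)^{r'}}.$$

In both cases the claim holds with (10), and these constants satisfy $\beta\ge22$ and $\Lambda\ge\max\{\beta,2h\}$.

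For real coefficients, only finitely many polynomials $\varphi$ can arise. By Lemma 5(a) there are common constants $\kappa>0$ and $N\ge0$ such that $\rho(v)\ge\kappa M^{-N}$, and such that $\rho(v)\ge\kappa$ when $r'=0$. Take $\beta=\max\{22,N\}$ and $\Lambda=\max\{\beta,2h,1/\kappa\}$. ■

We can now prove the main result of this section.

**Proposition 7 (Equivalence and Threshold for Polynomial Systems).** *For every solvable system (2) with real coefficients there is $p_0>0$ such that every $p\in(0,p_0]$ is exact. If the $g_l$ have integer coefficients, degree at most $d$ with $d\ge2$, and $\|g_l\|_1\le H$, then we may take*

$$p_0=\frac{\ln(11d)}{6\,(11d)^k\,\ln(10kd^2mH^2)}. \tag{11}$$

**Proof:** With $\beta$ and $\Lambda$ as in Lemma 6, let $p_0=\ln\beta/(6\beta^k\ln\Lambda)$. For integer data this is (11). Fix $0<p\le p_0$. Then

$$p\beta^k\ln\Lambda\le\tfrac16\ln\beta,\qquad p\beta^k\le\tfrac16. \tag{12}$$

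Put $\gamma_r=\Lambda^{-\beta^r}$ and $\sigma=\Lambda^{-2\beta^k}$.

*Step 1. Nearly feasible points have $k$ large components.* Let $0\le r<k$, and let $v$ minimize $f$ over the points of the cube with at most $r$ nonzero components. Then $f(v)>0$ by the definition of $k$, and $\partial_if(v)=0$ whenever $0<|v_i|<1$. Lemma 6 with $M=1$ shows that $\rho\ge\gamma_r$ at all points of the cube with at most $r$ nonzero components.

Now let $v$ be any point of the cube with $\rho(v)\le\sigma$, and let $1\le j\le k$. Keeping only the $j-1$ largest components of $v$ and applying (9) gives

$$\gamma_{j-1}\le\sigma+h|v|_{(j)}.$$

Since $\sigma\le\gamma_{j-1}/2$ and $2h\le\Lambda\le1/\gamma_{j-1}$, it follows that $|v|_{(j)}\ge\gamma_{j-1}^2$. From $\exp(-s)\ge1-s$ and (12) we get

$$\sum_{j=1}^k|v|_{(j)}^p\ge k-2p\ln\Lambda\sum_{j=1}^k\beta^{j-1}\ge k-\frac{\ln\beta}{3(\beta-1)}. \tag{13}$$

On the other hand, (12) and the inequality $\ln\beta<\beta^{1/2}-\beta^{-1/2}$ give

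$$\Big(\frac{\sigma}{2h}\Big)^p\ge\Lambda^{-3p\beta^k}\ge\beta^{-1/2}>\frac{\ln\beta}{\beta-1}.$$

Hence, for all $v$ in the cube,

$$\rho(v)\le\sigma\quad\Longrightarrow\quad\sum_{j=1}^k|v|_{(j)}^p+\Big(\frac{\sigma}{2h}\Big)^p>k. \tag{14}$$

*Step 2. A penalized problem in $k$ variables.* Suppose that $x$ solves (4) and that $\varepsilon=|x|_{(k+1)}>0$. Let $I$ index the $k$ largest components of $x$, and obtain $u$ by setting the other components to zero. Define

$$\Phi(v)=F(v)+\Big(\frac{\rho(v)}{2h}\Big)^p.$$

By (9), $\rho(u)\le h\varepsilon$. Therefore

$$\Phi(u)\le F(u)+(\varepsilon/2)^p<F(x)\le k.$$

Applying (14) to $x$ gives $F(u)+(\sigma/(2h))^p>k$. Comparing the two inequalities shows that $\rho(u)<\sigma$.

Let $v$ minimize $\Phi$ over the compact set of points of the cube that are supported in $I$ and satisfy $\rho\le\sigma$. This set contains $u$, so $\Phi(v)<F(x)\le k$. If $\rho(v)=0$, then $v\in S$ and $F(v)<F(x)$, which is impossible. If $\rho(v)=\sigma$, then (14) gives $\Phi(v)>k$, which is also impossible. Writing $\rho$ for $\rho(v)$, we conclude that

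$$0<\rho<\sigma. \tag{15}$$

*Step 3. Stationarity contradicts (15).* Let $0<|v_i|<1$. By (15), $\Phi$ is differentiable in $v_i$ at $v$, and $v_i$ can be varied slightly in both directions. Hence

$$0=v_i\partial_i\Phi(v)=p|v_i|^p+\frac p2\Big(\frac{\rho}{2h}\Big)^p\frac{v_i\partial_if(v)}{f(v)}.$$

It follows that

$$0\le-\frac{v_i\partial_if(v)}{f(v)}=2|v_i|^p\Big(\frac{2h}{\rho}\Big)^p\le2\Big(\frac\Lambda\rho\Big)^p.$$

Lemma 6 therefore applies with $r=k$ and $M=\lceil2(\Lambda/\rho)^p\rceil\le3(\Lambda/\rho)^p$. It gives

$$\rho\ge(3\Lambda^{1+p})^{-\beta^k}\rho^{\,p\beta^k}.$$

Since $\Lambda\ge22$ and $p\le1/132$, we have $3\Lambda^{1+p}\le\Lambda^{3/2}$. Since $\rho<1$, (12) gives $\rho^{\,p\beta^k}\ge\rho^{1/6}$. Thus $\rho^{5/6}\ge\Lambda^{-3\beta^k/2}$, that is,

$$\rho\ge\Lambda^{-9\beta^k/5}>\sigma.$$

This contradicts (15). Hence every solution of (4) has exactly $k$ nonzero components. ■

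**Remark 8 (Compact Semialgebraic Sets).** The first assertion of Proposition 7 holds for every nonempty compact semialgebraic set. After scaling, such a set is a finite union of sets of the form (2), by the finiteness theorem [2, Theorem 2.7.2]. Take $p$ below the thresholds of all the nonempty pieces. Suppose that a minimizer $x$ over the union lies in a piece whose least cardinality is $k'$. Then $\|x\|_0=k'$, and (13) gives $k'-1<F(x)\le k$. So $k'=k$.

**Remark 9 (Unknown Sparsity).** Both (7) and (11) decrease as $k$ increases. They remain valid when $k$ is replaced by the cardinality of any known feasible point.

## 4. Limits of the Equivalence for Nonlinear Systems

Our first example shows that the factor $d^{-k}$ and both logarithms in (11) are of the right order. It uses a repeated-powering construction that is standard in this subject; see [6, Example 13].

**Example 10 (Sharpness of Proposition 7).** Let $d\ge2$ and $H\ge4$ be integers. For $x=(z,w)\in R^k\times R^{k+1}$ with $\|x\|_\infty\le1$, consider

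$$z_1=\dots=z_k,\qquad(H-2)w_1+z_1-1\ge0,\qquad w_{j+1}-w_j^d\ge0\quad(j=1,\dots,k).$$

These are $3k-1$ inequalities with coefficient 1-norm at most $H$. They force $w\ge0$, so the feasible set is convex. If $z_1<1$, all $k+1$ components of $w$ are positive. Hence the only sparsest solution is $(e,0)$, where $F=k$.

The point $z=0$, $w_j=(H-2)^{-d^{j-1}}$ is feasible. Suppose that

$$p\ge p_1:=\frac{2\ln d}{d^k\ln(H-2)}.$$

Bound the first $k-1$ terms $w_j^p$ by 1, and use $\exp(-s)\le1-s/2$ on $[0,1]$. At this point we then have

$$F\le k-1+\exp\Big(-\frac{2\ln d}{d}\Big)+\frac1{d^2}\le k-\frac{\ln d}{d}+\frac1{d^2}<k.$$

So no solution of (4) solves (3) when $p\ge p_1$.

Now let $m\ge3k-1$ and $H^2\ge10kd^2m$. Then $\ln(10kd^2mH^2)\le4\ln H\le8\ln(H-2)$, and therefore

$$p_0\le p_1\le96\cdot11^k\,p_0.$$

In this range, the worst-case threshold equals $\ln d/(d^k\ln H)$ up to factors depending only on $k$. The case $d=2$ also shows that convex quadratic constraints can require $p$ to be exponentially small in $k$. By Proposition 2, linear constraints with fixed $H$ never require less than order $1/k^2$.

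The last two examples show that the hypotheses of Proposition 7 are needed.

**Example 11 (An Unbounded Polynomial System).** In $R^5$, with no bounds on the variables, consider

$$z_1=z_2,\qquad w_1^4w_2=w_1^4w_3=1-z_1.$$

If $z_1\ne1$, all three components of $w$ are nonzero. So the only sparsest solution is $z=(1,1)$, $w=0$, where $F=2$. For any $p>0$, the feasible point $z=0$, $w_1=(3/2)^{1/p}$, $w_2=w_3=w_1^{-4}$ has $F=3/2+32/81<2$. Thus no $p$ is exact. This contrasts with linear equations, for which no bound is needed [9].

**Example 12 (A Compact Convex Set).** Let $\chi(t)=\exp(-1/t)$ for $t>0$ and $\chi(0)=0$. The set

$$\{x\in R^2\mid 1/2\le x_1\le1,\ \ \chi(1-x_1)\le x_2\le1\}$$

is compact and convex. Its only sparsest point is $(1,0)$, where $F=1$. For $0<p\le1$, the point $(1-t,\chi(t))$ has $F\le1-pt+\exp(-p/t)$, which is less than 1 for small $t>0$. So no $p\in(0,1]$ is exact.

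## 5. Conclusion and Outlook

For integer linear systems on the cube whose rows have 1-norm at most $H\ge3$, the worst-case equivalence threshold lies between $\theta_k/\ln H$ and $\theta_k/\ln(H-1)$, with a lower bound that holds in every dimension. The equivalence extends to all bounded polynomial systems. For integer coefficients it holds below the explicit threshold (11), in which the number of variables does not appear.

Three questions remain. We have not closed the gap between $H$ and $H-1$ in the linear case. In the polynomial case the gap is a factor exponential in $k$, and we do not know whether the dependence on $m$ is necessary. Finally, our results concern global minimizers, and computing these is NP-hard in general [4]. It would be useful to have comparable guarantees for the local solutions produced by the successive linearization algorithm of [5].
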